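\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rankpsd}{rank_{psd}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{fact}{Fact}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\title{Comparing the fidelity bounds on the positive semidefinite rank\\ with the ordinary rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Wei and de Wolf gave two lower bounds on the positive semidefinite rank, $B_3$ and $B_5$, in terms of the fidelities between the columns of a matrix. For a matrix of rank $r$ with $m$ columns, Riazanov and Vyalyi proved that $B_3\le(\ln m+1)^2r^2$ and $B_5\le(\ln m+1)r^2$. We prove that $B_3\le r^{5/4}$ and $B_5\le r^{9/8}$ for matrices of any size. We also show that the exponent for $B_3$ cannot be lowered to one: there are explicit matrices of arbitrarily large rank $r$ with $B_3\ge r^{1.0001}$. Thus $B_3$ can exceed the rank by a polynomial factor, whereas the bounds based on the support or on the mutual information never exceed it. The upper bounds use Lewis weights, and the examples come from the non-rigidity of the Walsh--Hadamard matrix.
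\end{abstract}

\section{Introduction}

A polytope with very many facets may still be a projection of the feasible set of a small semidefinite program. By the factorization theorem of \cite{FMPTW,GPT}, which extends that of Yannakakis \cite{Yan}, the least size of such a program is the \emph{positive semidefinite rank} (PSD-rank) of the slack matrix of the polytope. The ordinary rank of this matrix is the dimension of the polytope plus one. A natural test of a lower bound on the PSD-rank is therefore how far above the ordinary rank it can go.

The PSD-rank itself can be much larger than the rank. Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial lower bounds for the cut polytope and related polytopes, and a recent preprint of Kothari and Lin \cite{KL} gives exponential bounds for relaxations of constraint satisfaction problems. These arguments use the structure of particular matrices. Bounds that can be evaluated on an arbitrary matrix are much weaker. For example, those that depend only on the support never exceed the rank \cite{LT}.

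With this limitation in mind, Lee, Wei and de Wolf \cite{LWW} studied bounds that depend on the values of the entries: the mutual information bound $B_2$ and three new bounds $B_3$, $B_4$, $B_5$. Riazanov and Vyalyi \cite{RV} called them \emph{bounding functionals} and proved that, for a matrix of rank $r$ with $m$ columns,
\begin{equation}\label{eq:RV}
B_2\le r,\qquad B_3\le(\ln m+1)^2r^2,\qquad B_4\le r,\qquad B_5\le(\ln m+1)r^2 .
\end{equation}
All four functionals equal $r$ on the (normalized) identity matrix, so the estimates for $B_2$ and $B_4$ are sharp. We know of no later improvement of the estimates for the fidelity bounds $B_3$ and $B_5$, and of no earlier example in which either of them exceeds the rank.

\subsection*{Contribution}

We remove the dependence on the size of the matrix from \eqref{eq:RV} and lower both exponents. Every stochastic matrix $M$ of rank $r$ satisfies
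\[
B_3(M)\le r^{5/4}\qquad\text{and}\qquad B_5(M)\le r^{9/8}
\]
(Theorems \ref{thm:B3} and \ref{thm:B5}). Both estimates follow from one inequality for the entrywise square root of $M$, which we prove after rescaling the rows by their Lewis weights \cite{Lew}. Rescaling a matrix before comparing its rank with its norms is a familiar step, used for instance in the rank bounds for design matrices \cite{DSW}.

In view of the results for $B_2$, $B_4$ and the support, one might expect that $B_3\le r$. We show that this fails by a polynomial factor. Theorem \ref{thm:lower} gives explicit $N\times N$ stochastic matrices with
\[
B_3(M)\ge N/4\qquad\text{and}\qquad\rank M\le 11N^{1-1/8000}.
\]
This also rules out every estimate of the form $B_3=O(r\ln^cm)$ with constant $c$. A gap of the same size occurs for rescaled slack matrices of polytopes (Corollary \ref{cor:poly}). On our matrices $B_3$ determines the PSD-rank within a factor of $4$. The functional $B_5$ cannot do this so far above the rank, because $B_5^2\le\rank\cdot\rankpsd$ (Proposition \ref{prop:B5}).

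The construction relies on the discovery of Alman and Williams \cite{AW} that the Walsh--Hadamard matrix is not rigid. We use two devices of Dvir and Liu \cite[Lemma 2.21 and Claim 2.22]{DL}: non-rigidity passes from this matrix to the matrices that it diagonalizes, and the matrix can be rescaled to a group circulant. Malykhin \cite{Mal20} used Newton interpolation to control the size of the changed entries, and later extended the resulting $\ell_1$-approximation to all finite abelian groups \cite{Mal26}. We prove the version that we need from scratch. The additional step here is to make the approximating matrix nonnegative while keeping both its rank and its fidelities small.

We do not determine the optimal exponents. The one for $B_3$ lies in $[1.0001,\,5/4]$ and the one for $B_5$ lies in $[1,\,9/8]$. Whether $B_5$ can exceed the rank remains open.

\subsection*{Outline of the paper}

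Sect.~\ref{sec:prel} fixes the notation, and Sect.~\ref{sec:func} defines the two functionals and expresses them through the Schatten $4$-norm. The upper bounds are proved in Sect.~\ref{sec:upper}. The matrices on which $B_3$ exceeds the rank are constructed in Sect.~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prel}

\subsection{PSD-rank and slack matrices}

For matrices, the symbols $X\le Y$, $|X|$ and $\sqrt X$ are always understood \emph{entrywise}. Products, powers and exponentials are the usual matrix ones. We write $\Sigma(X)$ for the sum of the entries of $X$, $X_j$ for its $j$-th column, and $\|v\|$ for the Euclidean norm of a vector. A nonnegative matrix is \emph{stochastic} if each of its columns sums to $1$.

For a nonnegative matrix $A$, the PSD-rank $\rankpsd A$ is the least $p$ such that $A_{ij}=\Tr(E_i\rho_j)$ for some Hermitian positive semidefinite $p\times p$ matrices $E_i,\rho_j$.

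Let $K$ be a polytope with vertices $v_j$ and facet inequalities $f_i\ge0$, where the $f_i$ are affine functions. Its \emph{slack matrix} $S_K$ has entries $f_i(v_j)$ and rank $\dim K+1$. Our statements about $S_K$ hold equally for its transpose.

\subsection{Schatten norms}

The Schatten norm $\|X\|_p$ is the $\ell_p$-norm of the sequence of singular values of $X$. So $\|X\|_2$ is the Frobenius norm and $\|X\|_\infty$ is the operator norm. These norms are multiplicative under Kronecker products. For real $X$ we have $\|X\|_4^4=\|X^TX\|_2^2=\|XX^T\|_2^2$, and hence
\begin{equation}\label{eq:mono}
0\le X\le Y\quad\Longrightarrow\quad\|X\|_4\le\|Y\|_4 .
\end{equation}
Comparing norms of the sequence of singular values gives
\begin{equation}\label{eq:rank}
\|X\|_\infty\le\|X\|_4,\qquad\|X\|_2\le(\rank X)^{1/4}\|X\|_4 .
\end{equation}
We also use the following case of H\"older's inequality for Schatten norms:
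\begin{equation}\label{eq:holder}
|\Tr(XZY)|\le\|X\|_4\,\|Z\|_2\,\|Y\|_4 .
\end{equation}

\section{Fidelity bounds on the PSD-rank}\label{sec:func}

\subsection{The functionals $B_3$ and $B_5$}

The \emph{fidelity} of two probability vectors is $F(u,v)=\sum_i\sqrt{u_iv_i}$. For a stochastic matrix $M\in\RR^{n\times m}$ and a probability vector $q\in\RR^m$, put
\[
Q_M(q)=\sum_{s,t=1}^mq_sq_tF(M_s,M_t)^2 .
\]
In the next two statements each maximum is over all probability vectors $q$.

\begin{fact}[{\cite[Theorem 19]{LWW}}]
Every stochastic matrix $M\in\RR^{n\times m}$ satisfies
\[
\rankpsd M\ge B_3(M):=\max_q\frac1{Q_M(q)} .
\]
\end{fact}

\begin{fact}[{\cite[Theorem 29]{LWW}}]
Every stochastic matrix $M\in\RR^{n\times m}$ satisfies
\[
\rankpsd M\ge B_5(M):=\sum_{i=1}^n\max_q\frac{(Mq)_i}{\sqrt{Q_M(q)}} .
\]
\end{fact}

If $X=\sqrt{M\diag(q)}$, then $(X^TX)_{st}=\sqrt{q_sq_t}\,F(M_s,M_t)$. Therefore
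\begin{equation}\label{eq:Q}
Q_M(q)=\bigl\|\sqrt{M\diag(q)}\bigr\|_4^4 .
\end{equation}

\subsection{Rescaled functionals}

Let $A\ne0$ be any nonnegative matrix. Take a nonnegative diagonal matrix $D$ with $DA\neq0$, delete the zero columns of $DA$, and normalize the others. The suprema of $B_3$ and $B_5$ over the stochastic matrices obtained in this way are denoted by $B_3'(A)$ and $B_5'(A)$. They are lower bounds on $\rankpsd A$ \cite[Corollaries 21 and 31]{LWW}.

For a nonnegative matrix $P\ne0$ put
\[
\Phi(P)=\frac{\Sigma(P)^2}{\|\sqrt P\|_4^4}.
\]
This quantity does not change when $P$ is transposed or multiplied by a positive number. By \eqref{eq:Q},
\begin{equation}\label{eq:Phi}
B_3(M)=\max_{D}\Phi(MD),\qquad B_3'(A)=\sup_{D_1,D_2}\Phi(D_1AD_2),
\end{equation}
where $D,D_1,D_2$ range over the nonnegative diagonal matrices for which the products are nonzero.

\section{Upper bounds on the fidelity functionals}\label{sec:upper}

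Zero rows affect neither the ranks nor the functionals, so in this section we assume that $M$ has none.

\subsection{Lewis weights}

Our tool is the following form of Lewis's change of density for subspaces of $\ell_1$ \cite{Lew}. We include the standard proof.

\begin{lem}\label{lem:lewis}
Let $M\in\RR^{n\times m}$ have rank $r$ and no zero rows. There is a probability vector $\nu$ with positive entries such that the orthogonal projector $\Pi$ onto the column space of $\diag(\nu)^{-1/2}M$ satisfies $\Pi_{ii}=r\nu_i$ for all $i$.
\end{lem}

\begin{proof}
Take an $n\times r$ matrix with the same column space as $M$. Its rows $u_1,\dots,u_n$ are nonzero and span $\RR^r$, so $g(T)=\sum_i\|Tu_i\|$ is a norm on $r\times r$ matrices. Choose $T$ to maximize $|\det T|$ subject to $g(T)=r$, and replace each $u_i$ by $Tu_i$. This does not change the column space.

Now $g(I)=r$, and $I$ maximizes the scale-invariant function $\ln|\det T|-r\ln g(T)$. This function is smooth near $I$, and the vanishing of its gradient means that
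\[
\sum_{i=1}^n\frac{u_iu_i^T}{\|u_i\|}=I .
\]
Put $\nu_i=\|u_i\|/r$. The matrix $U$ with rows $u_i/\sqrt{\|u_i\|}$ has orthonormal columns, and they span the column space of $\diag(\nu)^{-1/2}M$. Hence $\Pi=UU^T$ and $\Pi_{ii}=\|u_i\|=r\nu_i$.
\end{proof}

For $v\in\RR^n$ write
\[
\|v\|_\nu=\Bigl(\sum_{i=1}^n\frac{v_i^2}{\nu_i}\Bigr)^{1/2}.
\]
If $v$ is in the column space of $M$, then $v_i/\sqrt{\nu_i}=\langle\Pi e_i,\diag(\nu)^{-1/2}v\rangle$. Since $\|\Pi e_i\|^2=r\nu_i$, such a vector satisfies
\begin{equation}\label{eq:point}
|v_i|\le\sqrt r\,\nu_i\,\|v\|_\nu\qquad(1\le i\le n).
\end{equation}

\subsection{Upper bound on $B_3$}

\begin{thm}\label{thm:B3}
Every stochastic matrix $M$ of rank $r$ satisfies
\[
B_3(M)\le r^{5/4}.
\]
\end{thm}

The main work is in the following lemma, which we will also use for $B_5$.

\begin{lem}\label{lem:key}
Let $M$ be a stochastic matrix of rank $r$, and let $\nu$ be as in Lemma \ref{lem:lewis}. Then for every probability vector $q$,
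\[
\|Mq\|_\nu^2\le r^{5/4}\,Q_M(q).
\]
\end{lem}

\begin{proof}
Let $P$ be the matrix $M\diag(q)$ with its zero columns deleted. Put
\[
w_j=\|P_j\|_\nu>0,\qquad X_{ij}=\sqrt{P_{ij}},\qquad Y_{ij}=\frac{P_{ij}}{\sqrt{\nu_iw_j}} .
\]
By \eqref{eq:Q} we have $Q_M(q)=\|X\|_4^4$. The rank of $X$ may be large, but $\Pi Y=Y$, so $\rank Y\le r$.

Applying \eqref{eq:point} to $P_j$ gives $P_{ij}\le\sqrt r\,\nu_iw_j$. This says that $0\le Y\le r^{1/4}X$. Also $\|Y_j\|^2=w_j$. From \eqref{eq:mono} and \eqref{eq:rank} we get
\begin{equation}\label{eq:Y}
\|Y\|_4\le r^{1/4}\|X\|_4,\qquad
\Bigl(\sum_jw_j\Bigr)^{1/2}=\|Y\|_2\le r^{1/4}\|Y\|_4\le r^{1/2}\|X\|_4 .
\end{equation}

Define $a,b\in\RR^n$ by
\[
a_i=\sum_jX_{ij}\sqrt{w_j},\qquad b_i=\sum_j\frac{X_{ij}Y_{ij}}{\sqrt{\nu_i}} .
\]
The product of the $j$-th terms of these two sums is $P_{ij}^2/\nu_i$. So the Cauchy--Schwarz inequality gives $(\sum_jP_{ij})^2/\nu_i\le a_ib_i$. Summing over $i$, we obtain
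\begin{equation}\label{eq:ab}
\|Mq\|_\nu^2\le\|a\|\,\|b\| .
\end{equation}

The vector $a$ is the image of $(\sqrt{w_j})_j$ under $X$. By \eqref{eq:rank} and \eqref{eq:Y},
\[
\|a\|\le\|X\|_\infty\Bigl(\sum_jw_j\Bigr)^{1/2}\le r^{1/2}\|X\|_4^2 .
\]
To estimate $b$, take a unit vector $z\in\RR^n$ and put $Z=\diag(z_i/\sqrt{\nu_i})$. Then
\[
\|Z\Pi\|_2^2=\sum_i\frac{z_i^2}{\nu_i}\,\Pi_{ii}=r .
\]
Using $Y=\Pi Y$, \eqref{eq:holder} and \eqref{eq:Y}, we find
\[
\langle z,b\rangle=\Tr(X^TZ\Pi Y)\le\|X\|_4\,\|Z\Pi\|_2\,\|Y\|_4\le r^{3/4}\|X\|_4^2 .
\]
Hence $\|b\|\le r^{3/4}\|X\|_4^2$, and \eqref{eq:ab} gives $\|Mq\|_\nu^2\le r^{5/4}\|X\|_4^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B3}]
For every probability vector $q$, the Cauchy--Schwarz inequality and Lemma \ref{lem:key} give
\[
1=\Bigl(\sum_i(Mq)_i\Bigr)^2\le\Bigl(\sum_i\nu_i\Bigr)\|Mq\|_\nu^2\le r^{5/4}Q_M(q).\qedhere
\]
\end{proof}

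\subsection{Upper bound on $B_5$}

\begin{thm}\label{thm:B5}
Every stochastic matrix $M$ of rank $r$ satisfies
\[
B_5(M)\le r^{9/8}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:point} and Lemma \ref{lem:key}, for every $i$ and every probability vector $q$,
\[
(Mq)_i\le r^{1/2}\nu_i\|Mq\|_\nu\le r^{9/8}\nu_i\sqrt{Q_M(q)} .
\]
The weights $\nu_i$ do not depend on $q$. So the $i$-th term of $B_5(M)$ is at most $r^{9/8}\nu_i$, and these numbers sum to $r^{9/8}$.
\end{proof}

A different choice of weights shows that $B_5$ is never tight when the PSD-rank exceeds the rank.

\begin{prop}\label{prop:B5}
Every stochastic matrix $M$ satisfies $B_5(M)^2\le\rank M\cdot\rankpsd M$.
\end{prop}

\begin{proof}
Let $r=\rank M$ and $p=\rankpsd M$. By \cite[Lemma 17 and the proof of Theorem 19]{LWW}, there is a PSD-factorization $M_{ij}=\Tr(E_i\rho_j)$ of size $p$ such that $\sum_iE_i=I$ and, for every probability vector $q$, the matrix $\sigma=\sum_jq_j\rho_j$ satisfies $\Tr\sigma^2\le Q_M(q)$. Put $\mu_i=\Tr E_i/p>0$. The Cauchy--Schwarz inequality $\Tr(E_i\sigma)^2\le\Tr E_i\cdot\Tr(E_i\sigma^2)$ gives
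\[
\sum_i\frac{(Mq)_i^2}{\mu_i}\le p\Tr\sigma^2\le p\,Q_M(q).
\]
Let $q^{(k)}$ attain the $k$-th maximum in $B_5(M)$, and define an $n\times n$ matrix by
\[
T_{ik}=\sqrt{\frac{\mu_k}{\mu_i}}\;\frac{(Mq^{(k)})_i}{\sqrt{Q_M(q^{(k)})}} .
\]
Then $\rank T\le r$ and $\|T\|_2^2\le\sum_k\mu_kp=p$. Hence $B_5(M)=\Tr T\le\|T\|_1\le\sqrt{rp}$.
\end{proof}

\section{Lower bound on the growth of $B_3$}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $h$ be a positive integer and $N=2^{7500h}$. There is a stochastic matrix $M\in\RR^{N\times N}$ with
\[
B_3(M)\ge N/4\qquad\text{and}\qquad\rank M\le11N^{1-1/8000}.
\]
In particular, $B_3(M)\ge(\rank M)^{1.0001}$ for all large $h$, and $\rank M\to\infty$ as $h\to\infty$.
\end{thm}

We start from a stochastic matrix $A$ with small fidelities and small nontrivial eigenvalues. Non-rigidity lets us reduce its rank by subtracting a matrix, and this matrix is small because the eigenvalues are small. We then restore nonnegativity by adding a positive matrix $\Gamma$ of low rank.

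Throughout the section,
\[
k=50h,\qquad\ell=150k,\qquad N=2^\ell,\qquad d=2^{\ell/2}.
\]
The rows and columns of $N\times N$ matrices are indexed by $\FF_2^\ell$. The Hamming weight of $x$ is $|x|$, and $\ii=\sqrt{-1}$. The normalized Walsh--Hadamard matrix is
\[
H=\left[\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\right]^{\otimes\ell},\qquad H^2=I .
\]

\subsection{A matrix with small fidelities}

Identify $\FF_2^\ell$ with $\FF_d\times\FF_d$ as an additive group, and let $T=\{(a,a^3):a\in\FF_d\}$. Put $A_{xy}=1/d$ if $x+y\in T$, and $A_{xy}=0$ otherwise. The matrix $A$ is symmetric and stochastic. The next lemma records two classical properties of $T$, familiar from the double-error-correcting BCH codes \cite{MS}.

\begin{lem}\label{lem:A}
We have $\|\sqrt A\|_4^4\le3N$. Moreover $A=H\Lambda H$, where $\Lambda$ is diagonal and $|\Lambda_{\xi\xi}|\le2/\sqrt d$ for all $\xi\ne0$.
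\end{lem}

\begin{proof}
For $z=(z_1,z_2)$, let $c(z)$ count the pairs $(a,b)$ with $a+b=z_1$ and $a^3+b^3=z_2$. Then $c(0)=d$ and $\sum_zc(z)=d^2$. If $z\ne0$ and $c(z)>0$, then $z_1\ne0$ and $a$ is a root of the quadratic equation $z_1a^2+z_1^2a+z_1^3=z_2$. So $c(z)\le2$ for $z\ne0$. The $(x,y)$ entry of $\sqrt A^{\,T}\sqrt A$ is $c(x+y)/d$, which gives
\[
\|\sqrt A\|_4^4=\frac N{d^2}\sum_zc(z)^2\le\frac N{d^2}(d^2+2d^2)=3N .
\]

Since $A_{xy}$ depends only on $x+y$, the matrix $H$ diagonalizes $A$. The eigenvalues at the nontrivial characters are the numbers $\tau/d$, where
\[
\tau=\sum_{a\in\FF_d}(-1)^{\tr(\alpha a+\beta a^3)},\qquad(\alpha,\beta)\ne(0,0),
\]
and $\tr\colon\FF_d\to\FF_2$ is the field trace. If $\beta=0$, then $\tau=0$. If $\beta\neq0$, we use $\tr(\beta u^2a)=\tr(\beta^2u^4a^2)$ to write
\[
\tau^2=\sum_{u\in\FF_d}(-1)^{\tr(\alpha u+\beta u^3)}\sum_{a\in\FF_d}(-1)^{\tr((\beta u+\beta^2u^4)a^2)} .
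\]
Squaring is a bijection of $\FF_d$, so the inner sum vanishes unless $\beta u+\beta^2u^4=0$. This equation has at most four solutions. Hence $\tau^2\le4d$.
\end{proof}

\subsection{Non-rigidity with an entrywise bound}

Let $C$ be the adjacency matrix of the $\ell$-dimensional cube: $C_{xy}=1$ if $|x+y|=1$, and $C_{xy}=0$ otherwise. We need the following variant of the results of \cite{AW} and \cite[Statement 2.1]{Mal20}.

\begin{lem}\label{lem:H}
There is a complex matrix $R$ such that
\[
\rank(H-R)\le2Ne^{-2h/3}\qquad\text{and}\qquad|R|\le150^{2k}\exp\Bigl(\frac{kI+C/2}{100}\Bigr).
\]
\end{lem}

\begin{proof}
Let $W=\diag(|x|)$, $\Theta=\diag(\ii^{|x|})$ and $\omega=(1+\ii)/\sqrt2$. Then
\begin{equation}\label{eq:ident}
H=\omega^{-\ell}\,\Theta H\Theta H\Theta,\qquad HWH=\frac{\ell I-C}2 .
\end{equation}
For one coordinate, both identities are checked by multiplying $2\times2$ matrices. The first extends to $\ell$ coordinates by taking the Kronecker power, and the second by summing over the coordinates.

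Put $w_0=\ell/2-k$ and consider the polynomial
\[
f(w)=\ii^{w_0}\sum_{j=0}^{2k}(\ii-1)^j\binom{w-w_0}j .
\]
By the binomial theorem, $f(w)=\ii^w$ for every integer $w$ with $|w-\ell/2|\le k$. Define
\[
R=\omega^{-\ell}\,\Theta Hf(W)H\Theta .
\]
By \eqref{eq:ident}, the rank of $H-R$ equals that of the diagonal matrix $\Theta-f(W)$. It is therefore at most the number of $x$ with $\bigl||x|-\ell/2\bigr|>k$. By Hoeffding's inequality this number is at most $2Ne^{-2k^2/\ell}=2Ne^{-2h/3}$.

The second identity in \eqref{eq:ident} gives $HWH-w_0I=kI-C/2$. Hence
\[
Hf(W)H=f(HWH)=\ii^{w_0}\sum_{j=0}^{2k}\frac{(\ii-1)^j}{j!}\prod_{s=0}^{j-1}\bigl((k-s)I-C/2\bigr).
\]
Here $|k-s|\le k$ in every factor, and $|\ii-1|^j\le(150/100)^j\le150^{2k}100^{-j}$. Multiplication by $\Theta$ or $\omega$ does not change the absolute values of entries. Consequently
\[
|R|\le150^{2k}\sum_{j=0}^{2k}\frac1{j!}\Bigl(\frac{kI+C/2}{100}\Bigr)^j\le150^{2k}\exp\Bigl(\frac{kI+C/2}{100}\Bigr).\qedhere
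\]
\end{proof}

\subsection{Restoring nonnegativity}

Let $\Lambda'$ be the matrix $\Lambda$ of Lemma \ref{lem:A} with the entry $\Lambda_{00}$ replaced by zero.

\begin{lem}\label{lem:Gamma}
There is a nonnegative matrix $\Gamma$ such that
\[
|R\Lambda'R|\le\Gamma,\qquad\rank\Gamma\le Ne^{-2h/3},\qquad\|\sqrt\Gamma\|_4^4\le4Ne^{-2k}.
\]
\end{lem}

\begin{proof}
Put
\[
t=\frac1{100},\qquad\gamma=\frac2{\sqrt d}\,150^{4k}e^{k/50},\qquad
G=\begin{pmatrix}\cosh t&\sinh t\\\sinh t&\cosh t\end{pmatrix},\qquad
J=\begin{pmatrix}2&2\\2&2\end{pmatrix}.
\]
The matrix $C$ is the sum of the $\ell$ commuting coordinate flips, so $\exp(tC)=G^{\otimes\ell}$. Lemmas \ref{lem:A} and \ref{lem:H} give
\[
|R\Lambda'R|\le\frac2{\sqrt d}\,|R|\,|R|\le\gamma\,G^{\otimes\ell}.
\]
Define
\[
\Gamma=\gamma\,J^{\otimes h}\otimes G^{\otimes(\ell-h)} .
\]
The first assertion follows from $0\le G\le J$. Since $J$ has rank one, $\rank\Gamma\le N2^{-h}\le Ne^{-2h/3}$.

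It remains to estimate the norm. We have $\|\sqrt J\|_4^4=64$ and
\[
\|\sqrt G\|_4^4=2(\cosh t+\sinh t)^2+8\cosh t\sinh t=2(2e^{2t}-e^{-2t})\le2e^{6t},
\]
where the last step is the inequality $e^{6t}+e^{-2t}\ge2e^{2t}$. Recall that $d=2^{75k}$, $32^h=2^{k/10}$ and $6t\ell=9k$. By multiplicativity,
\[
\|\sqrt\Gamma\|_4^4\le\gamma^2\,64^h\,2^{\ell-h}e^{6t\ell}=N\gamma^2\,32^he^{9k}
=4N\exp\bigl(k\,(8\ln150+9.04-74.9\ln2)\bigr).
\]
As $8\ln150<40.1$ and $74.9\ln2>51.9$, the right-hand side is less than $4Ne^{-2k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider the real matrix
\[
P=A-\re(R\Lambda'R)+\Gamma .
\]
By Lemma \ref{lem:Gamma}, $A\le P\le A+2\Gamma$. So $P$ is nonnegative, it has no zero columns, and $\Sigma(P)\ge N$. Let $M$ be the stochastic matrix obtained by normalizing the columns of $P$.

Since $A=H\Lambda H$, we have
\[
A-R\Lambda'R=(H-R)\Lambda H+R\Lambda(H-R)+R(\Lambda-\Lambda')R .
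\]
By Lemma \ref{lem:H}, this matrix has rank at most $4Ne^{-2h/3}+1$. Taking the real part at most doubles the rank. Adding $\Gamma$, we get
\[
\rank M=\rank P\le9Ne^{-2h/3}+2\le11Ne^{-2h/3}\le11N^{1-1/8000},
\]
because $e^{2h/3}=N^{1/(11250\ln2)}$ and $11250\ln2<8000$.

Next, $\sqrt P\le\sqrt A+\sqrt2\sqrt\Gamma$. By \eqref{eq:mono}, the triangle inequality, and Lemmas \ref{lem:A} and \ref{lem:Gamma},
\[
\|\sqrt P\|_4\le\bigl(3^{1/4}+2e^{-k/2}\bigr)N^{1/4}\le(4N)^{1/4},
\]
where we used $k\ge50$. Now \eqref{eq:Phi} gives
\begin{equation}\label{eq:final}
B_3(M)\ge\Phi(P)\ge\frac{N^2}{4N}=\frac N4 .
\end{equation}
Finally, $1.0001\cdot(1-1/8000)<1$, so $N/4\ge(\rank M)^{1.0001}$ for large $h$. Theorem \ref{thm:B3} gives $\rank M\ge(N/4)^{4/5}$, which tends to infinity.
\end{proof}

\subsection{Slack matrices of polytopes}

Both the upper and the lower bounds carry over to polytopes.

\begin{cor}\label{cor:poly}
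Every polytope $K$ of dimension $r-1\ge1$ satisfies
\[
B_3'(S_K)\le r^{5/4}\qquad\text{and}\qquad B_5'(S_K)\le r^{9/8},
\]
however many vertices and facets it has. For infinitely many $r$ there is a polytope $K$ of dimension $r-1$ with $B_3'(S_K)\ge r^{1.0001}$.
\end{cor}

\begin{proof}
Rescaling and deleting columns do not increase the rank, so the upper bounds follow from Theorems \ref{thm:B3} and \ref{thm:B5}.

For the lower bound we use a monotonicity property of $\Phi$. Let $L,V$ be nonnegative matrices with $LV\ne0$, and let $D$ be the diagonal matrix of the row sums of $V$. Then $\Sigma(LD)=\Sigma(LV)$. For any two rows $i,i'$, the Cauchy--Schwarz inequality gives
\[
\sum_j\sqrt{(LV)_{ij}(LV)_{i'j}}\ge\sum_j\sum_s\sqrt{L_{is}L_{i's}}\;V_{sj}=\sum_s\sqrt{(LD)_{is}(LD)_{i's}} .
\]
Squaring and summing over $i,i'$, we get $\|\sqrt{LV}\|_4\ge\|\sqrt{LD}\|_4$. Thus
\begin{equation}\label{eq:dp}
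\Phi(LV)\le\Phi(LD).
\end{equation}

Take $M$ and $P$ from the proof of Theorem \ref{thm:lower} with $h$ large, and put $r=\rank M$. Let $K$ be the convex hull of the columns of $M$. These columns lie in an affine hyperplane that misses the origin, so $\dim K=r-1$. By Farkas' lemma, an affine function that is nonnegative on a polytope of positive dimension agrees on it with a nonnegative combination of the facet functions $f_i$. This applies to each coordinate function on $K$. Also, each column of $M$ is a convex combination of the vertices of $K$. Hence $P=US_KV$ for some nonnegative matrices $U,V$.

Apply \eqref{eq:dp} to the factor $V$ and then, after transposing, to the factor $U$. We obtain nonnegative diagonal matrices $D_1,D_2$ with $\Phi(D_1S_KD_2)\ge\Phi(P)$. By \eqref{eq:Phi} and \eqref{eq:final}, $B_3'(S_K)\ge N/4\ge r^{1.0001}$.
\end{proof}

\end{document}
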